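\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\Id}{\mathbf I}
\newcommand{\jet}{\mathsf J}
\newcommand{\nie}{\mathrm{NIE}}
\newcommand{\nde}{\mathrm{NDE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Nonparametric Image Mediation Analysis:\\
Root-$n$ Inference When the Image Is a Smooth Signal Plus Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Image mediation analysis asks how much of the effect of an exposure reaches the
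outcome through an image. Existing methods usually require the outcome to be
linear, or otherwise simple, in the image. We show that spatial smoothness and
noise in the image can replace this requirement. Suppose that the image is a
random signal, bounded in a Sobolev space of order $\rho$ on a $d$-dimensional
domain, plus Gaussian noise with unknown covariance comparable to white noise.
Suppose also that there is no unmeasured confounding, and that the signal and the
inverse propensity scores are bounded and smooth in the confounders. The law of
the signal and its dependence on a binary exposure are otherwise arbitrary, and
the outcome needs only a bounded fourth moment. If $\rho>d/2$, explicit estimators
of the natural direct and indirect effects have mean squared error $O(1/n)$,
uniformly in the number of voxels, which may be infinite. Under each fixed law
they are asymptotically normal with the efficient influence function. A root-$n$
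bound in probability also holds for independent voxel noise with an unknown
density whose score is bounded and suitably smooth. With Gaussian noise and an
additive effect of exposure on the signal, the indirect effect through each atlas
region is estimable at the same rate. The threshold $d/2$ cannot be lowered: for
$\rho\le d/2$, randomized exposure and white noise, the minimax rate is
$n^{-2\rho/(2\rho+d)}$ up to a factor $\exp\{O(\sqrt{\log n})\}$. The main step
places the likelihood ratios of infinite-dimensional Gaussian mixtures in a ball
of one explicit reproducing kernel Hilbert space.
\end{abstract}

\noindent{\it Keywords:} Natural indirect effect; Functional mediator; Gaussian
mixture; Minimax rate.

\section{Introduction}

Mediation analysis splits the effect of an exposure into a part that travels
through an intermediate variable and a part that does not. In neuroimaging the
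intermediate variable is a whole image. For example, \citet{xu2023} ask how much
of the effect of parental education on cognitive scores is carried by a task fMRI
map, using 1,861 children and 47,636 voxels.

Their method, Bayesian Image Mediation Analysis (BIMA), rests on two linear
equations. Exposure shifts the image by a function $\alpha(s)$, and the outcome is
linear in the image with coefficient $\beta(s)$. The natural indirect effect (NIE)
is then $\int\alpha\beta$, and they study posterior consistency for it. The causal
effect itself is defined without either equation. If the outcome responds to a
threshold or to an interaction between regions, or if exposure changes the
variability of the signal, the fitted value of $\int\alpha\beta$ need not be the
NIE. We ask whether the NIE can still be estimated, with confidence intervals,
when both linear equations are dropped.

There are two reasons to expect that it cannot. First, nonparametric regression on
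a functional covariate typically converges more slowly than any power of $n$
\citep{mas2012}, and without a smoothness condition it has no uniform rate at all.
Double machine learning \citep{chern2018}, which needs a product of two nuisance
errors to be $o(n^{-1/2})$, therefore does not apply. Second, higher-order methods
\citep{robins2008,liu2017} reach the root-$n$ rate over H\"older classes only when
the two nuisance smoothness orders add up to at least half the dimension of the
regressor \citep{robins2009}. Here that dimension is the number of voxels.

Earlier work avoids the difficulty by adding structure. \citet{lindquist2012} and
\citet{xu2024} use functional linear models, and \citet{nath2023} reduce the image
to one learned variable. Recent nonlinear theories use latent factors
\citep{bo2026}, a sparse single index \citep{zhao2026}, or operator models between
reproducing kernel Hilbert spaces \citep{tan2026}. The nonparametric efficiency
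theory of \citet{tts2012} and \citet{chan2016} concerns mediators of fixed
dimension. For average treatment effects, \citet{wang2020} allow an arbitrary
outcome regression when the propensity score follows a sparse parametric model.

To our knowledge, no published root-$n$ result covers an arbitrary outcome
together with a nonparametric law for an infinite-dimensional mediator. Our
starting point is a modeling choice of \citet{xu2023}, who treat the image as a
smooth signal plus the increments of a Wiener process. They use the noise to keep
the design of their linear regression nondegenerate. We show that it also makes
the linear regression unnecessary.

Our results assume no unmeasured confounding, overlap, smooth dependence on
finitely many confounders, and a fourth moment for the outcome. When the signal
lies in a Sobolev ball of order $\rho>d/2$ and the noise is Gaussian and
comparable to white noise, we obtain a $K/n$ risk bound that is free of the
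resolution (Theorem~\ref{thm:rate}) and an efficient normal limit
(Theorem~\ref{thm:clt}). The dimension that matters is thus that of the brain,
$d\le3$, and not the number of voxels. Theorem~\ref{thm:nongauss} extends the rate
to a class of unknown non-Gaussian noise laws. Theorem~\ref{thm:region} treats
regional effects when exposure acts additively on the signal.
Theorem~\ref{thm:minimax} shows that root-$n$ estimation is impossible for
$\rho<d/2$ and finds the minimax exponent in the randomized white-noise model.

The main new ingredient is Proposition~\ref{prop:embed}. The laws of the image
under the two exposures are infinite-dimensional mixtures. We bound all mixed
derivatives of their ratio at once by inverting in a Banach algebra. The bounds
grow factorially in the order, and summability of the Sobolev weights is enough to
absorb this growth. The closest earlier work is that of \citet{delaigle2021}. They
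showed that the density of functional data contaminated by Wiener noise can be
estimated at a polynomial rate under an exponential-type decay condition on the
covariance, and we use their Hermite series idea in Theorem~\ref{thm:minimax}. Our
kernel has the product and order dependent form used in quasi-Monte Carlo theory
\citep{kuo2012,nichols2014}. Our regression step is averaged stochastic gradient
descent \citep{bach2013,dieuleveut2016}. That residuals can be made nearly
orthogonal to a whole kernel ball, and that this corrects for a change of
population, are ideas from \citet{vovk2007} and \citet{kim2022}; see also
\citet{bruns2025}.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:theory} states the
results, Section~\ref{sec:comp} gives the estimators, and Section~\ref{sec:concl}
discusses limitations. The proofs are in the Appendix.

\section{Nonparametric Image Mediation Analysis}\label{sec:model}

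\subsection{General Notation}

Let $\cS\subset\R^d$ be compact. Signals belong to the space of functions that are
constant on each of $p$ voxels, or to $L^2(\cS)$, in which case $p=\infty$. We fix
an orthonormal basis $(\psi_j)_{j\le p}$ of this space and identify an image with
its coefficients. The $\ell_2$ norm is $\|\cdot\|$. For weights $\lambda_j>0$, let
\[
\|a\|_\lambda^2=\sum_j a_j^2/\lambda_j,\qquad \|t\|_*^2=\sum_j\lambda_jt_j^2,
\qquad \lambda_J=\prod_{j\in J}\lambda_j .
\]
Unless stated otherwise, $\lambda_j=j^{-2\rho/d}$ with $\rho>0$. For a Fourier or
wavelet basis, $\|\cdot\|_\lambda$ is then a Sobolev norm of order $\rho$. Voxel
averaging is an orthogonal projection and does not lengthen the semi-axes of an
ellipsoid. The same weights therefore serve for every finite $p$, with $\psi_j$
the principal axes of the projected ball. For $c\in[0,1]^q$ and
$I\subset\{1,\dots,q\}$, write $\partial^I=\prod_{l\in I}\partial/\partial c_l$.
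Conditions stated for all $I$ include $I=\emptyset$.

\subsection{Nonparametric Structural Equation Models}

We observe $n$ independent copies of $O=(C,X,M,Y)$, with confounders
$C\in[0,1]^q$, exposure $X\in\{0,1\}$, image $M$ and outcome $Y\in\R$. The model is
\begin{align}
Y&=F(X,M,C,\epsilon),\label{eq:Y}\\
M&=\mu(X,C,U)+G,\label{eq:M}
\end{align}
where $(X,C)$, $U$, $G$ and $\epsilon$ are independent. The function $F$ is only
measurable. The unobserved $U$ and $\epsilon$ take values in arbitrary spaces, and
their laws and the law of $C$ are unrestricted. The noise $G=(G_j)_{j\le p}$ is a
centered Gaussian sequence with unknown covariance operator $\Sigma$.

\subsection{Connection to the Wiener Model}

The Wiener formulation of BIMA is the case
\[
\mu=\alpha X+\zeta^\top C+\eta,\qquad \Sigma=\sigma_M^2\Id,\qquad
F=\ip{\beta}{M}+\gamma X+\xi^\top C+\epsilon ,
\]
with the individual effect $\eta$ regarded as a random draw independent of $(X,C)$.
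In \eqref{eq:M}, $\eta$ may have any law on a Sobolev ball, and this law may change
with exposure. An unbounded Gaussian process $\eta$ with covariance $\Sigma_\eta$
is also covered, by absorbing it into $G$ so that
$\Sigma=\sigma_M^2\Id+\Sigma_\eta$. As in BIMA, the outcome depends on the image
$M$ itself, so $G$ is part of the mediator and is not measurement error.

\subsection{Kernel Specification}\label{sec:kernel}

Let $\sum_j\lambda_j<\infty$ and $b>0$. Define
\[
\kappa_0(x,y)=\tfrac13+\tfrac12(x^2+y^2)-\max(x,y),\qquad
\kappa_1(x,y)=e^{\min(x,y)}+e^{-\max(x,y)}-|x-y|,
\]
and $\kappa_C(c,c')=\prod_{l\le q}\{1+\kappa_0(c_l,c_l')\}$. Let
$\mathbb T=\{t:\sum_j\lambda_j\cosh(bt_j)<\infty\}$. For $v=(t,c)$ and $v'=(t',c')$
in $\mathbb T\times[0,1]^q$, set
\begin{equation}\label{eq:kernel}
\kappa(v,v')=\kappa_C(c,c')\int_0^\infty e^{-z}
\prod_j\{1+z\lambda_j\kappa_1(bt_j,bt_j')\}\,dz .
\end{equation}
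Lemma~\ref{lem:kernel} shows that $\kappa$ is a finite positive definite kernel. We
write $\cH$ for its reproducing kernel Hilbert space (RKHS).

\subsection{Causal Mediation Analysis}

The potential image and outcome are $M(x)=\mu(x,C,U)+G$ and
$Y(x,m)=F(x,m,C,\epsilon)$. The independence in \eqref{eq:Y}--\eqref{eq:M} is the
usual assumption of no unmeasured confounding, and it implies conditions
[A1]--[A4] of \citet{xu2023}. Put
\[
\theta(x,x')=\E\,Y\{x,M(x')\},\qquad \nie=\theta(1,1)-\theta(1,0),\qquad
\nde=\theta(1,0)-\theta(0,0).
\]

To locate the indirect effect, let $\cS_1,\dots,\cS_R$ be an atlas, and suppose
that each $\psi_j$ is supported in one region. For a union $A$ of regions,
restriction to $A$ is then a coordinate projection $\Pi_A$.

\begin{definition}\label{def:region}
Suppose that $\mu(1,c,u)-\mu(0,c,u)=\alpha$ does not depend on $(c,u)$. The
indirect effect through $A$ is $\nie_A=\theta_A-\theta_\emptyset$, where
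$\theta_A=\E\,Y\{1,M(0)+\Pi_A\alpha\}$.
\end{definition}

This is the effect of giving the image its exposed value on $A$ and its unexposed
value elsewhere. In BIMA it equals $\int_A\alpha\beta$. In general it is not
additive in $A$, but the Shapley values of $A\mapsto\nie_A$ form a regional map
that sums to the NIE.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Notation and Assumptions}

Fix $B\ge4$ and let $\pi_x(c)=\Pr(X=x\mid C=c)$.

\begin{assumption}\label{a:image}
(a) (Smooth signal) The $\ell_2$-valued derivatives $\partial^I\mu(x,c,u)$ are
continuous in $c$, and $\|\partial^I\mu(x,c,u)\|_\lambda\le B$ for all $I,x,c,u$.
(b) (Noise) $B^{-1}\Id\preceq\Sigma\preceq B\Id$, and
$\|\Sigma^{-1}a\|_\lambda\le B\|a\|_\lambda$ for all $a$.
\end{assumption}

\begin{assumption}\label{a:prop}
For all $x$ and $I$, $\partial^I(1/\pi_x)$ is continuous on $[0,1]^q$ and bounded
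by $B$.
\end{assumption}

\begin{assumption}\label{a:out}
$\E Y^4\le B^4$.
\end{assumption}

The last inequality in Assumption~\ref{a:image}(b) is automatic when $\Sigma$ is
diagonal. For some $B$, it also holds when $\Sigma=\sigma_M^2\Id+\Sigma_\eta$ and
$\E\|\eta\|_\lambda^2<\infty$. Indeed,
$\Sigma^{-1}a=\sigma_M^{-2}(a-\Sigma_\eta\Sigma^{-1}a)$ and
$\|\Sigma_\eta z\|_\lambda\le\|z\|\,\E\|\eta\|_\lambda^2$.
Assumption~\ref{a:out} is the only condition on the outcome.

The following result is the basis of all our root-$n$ theorems.

\begin{proposition}\label{prop:embed}
Let $\lambda_j>0$ be any weights with $\sum_j\lambda_j\le\Lambda$, where
$1\le\Lambda<\infty$. For $i=0,1$, let
\[
L_i(t,c)=\E\exp\{\ip{a_i(c,U)}{t}+a_i^\circ(c,U)\}.
\]
Let $\varpi$ be a function on $[0,1]^q$. Suppose that, for all $I$, the coordinates
of $\partial^Ia_i$ and the functions $\partial^Ia_i^\circ$ and $\partial^I\varpi$
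are continuous in $c$, with
\[
\|\partial^Ia_i\|_\lambda\le B_1,\qquad |\partial^Ia_i^\circ|\le B_2,\qquad
|\partial^I\varpi|\le B_2 .
\]
If $b\ge2^{q+4}B_1\sqrt\Lambda$, then $w=\varpi L_0/L_1$ belongs to $\cH$, and
$\|w\|_\cH$ is at most a constant depending only on $(q,\Lambda,B_2)$.
\end{proposition}

The bound involves neither the number of coordinates nor the law of $U$. For
Sobolev weights, summability means exactly that $\rho>d/2$.

\subsection{Root-$n$ Estimation}

Let $\hat\theta(x,x')$ be the estimator of Section~\ref{sec:algo}. It uses only the
data, the basis, $\rho/d$ and $B$.

\begin{theorem}[Risk bound at every resolution]\label{thm:rate}
Let $\rho>d/2$. There is a constant $K=K(\rho,d,q,B)$ such that
\[
\E\{\hat\theta(x,x')-\theta(x,x')\}^2\le K/n
\]
for all $n\ge5$, all $p\le\infty$, all $x,x'\in\{0,1\}$, and every law in model
\eqref{eq:Y}--\eqref{eq:M} that satisfies
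Assumptions~\ref{a:image}--\ref{a:out}.
\end{theorem}

For fixed $(x,x')$, let $f(m,c)=\E F(x,m,c,\epsilon)$ and
$h(c)=\E\{f(M,c)\mid X=x',C=c\}$. Let $w(m,c)$ be $1/\pi_x(c)$ times the density of
the law of $M(x')$ with respect to that of $M(x)$, given $C=c$.

\begin{theorem}[Efficient normal limit]\label{thm:clt}
Under the conditions of Theorem~\ref{thm:rate}, for each fixed $p\le\infty$ and
each fixed law,
\[
\hat\theta(x,x')-\theta(x,x')=\frac1n\sum_{i=1}^n\varphi(O_i)+o_P(n^{-1/2}),
\]
where $\E\varphi^2<\infty$ and
\[
\varphi=1\{X=x\}\,w\,(Y-f)+\frac{1\{X=x'\}}{\pi_{x'}}(f-h)+h-\theta(x,x').
\]
\end{theorem}

The function $\varphi$ is the efficient influence function of the nonparametric
model \citep{tts2012}. The estimator therefore behaves like the oracle one-step
estimator that knows $f$, $h$, $w$ and $\pi$. No convergence rate for $f$ is
assumed, and $w$ is never estimated. Intervals follow from the batch method of
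\citet{ibragimov2010}.

\begin{corollary}[Confidence intervals]\label{cor:ci}
Under the conditions of Theorem~\ref{thm:clt}, split the sample into a fixed number
$k\ge2$ of equal batches and estimate the NIE in each. If the limiting variance is
positive, the Student $t_{k-1}$ interval formed from the $k$ estimates has
asymptotically exact coverage. The same holds for the NDE.
\end{corollary}

Gaussian noise is not essential for the rate. Let $s_1,\dots,s_p$ be distinct
points of $[0,1]^d$, and replace \eqref{eq:M} by
\begin{equation}\label{eq:voxel}
M(s_k)=p^{-1/2}\mu(s_k;X,C,U)+\varepsilon_k,\qquad k=1,\dots,p .
\end{equation}
The $\varepsilon_k$ are independent of each other and of $(X,C,U,\epsilon)$, with a
common unknown density $e^{\ell}$. The factor $p^{-1/2}$ is the Wiener scaling: it
arises when a voxel integral is divided by the square root of the voxel volume.

\begin{assumption}\label{a:nongauss}
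Let $r=\lfloor d/2\rfloor+1$. (a) The derivatives
$\partial_s^\iota\partial^I\mu$ with $|\iota|\le r$ are continuous in $(s,c)$ and
bounded by $B$. (b) $\ell\in C^{r+q+3}(\R)$, $|\ell'|\le B$, and
$|\ell^{(i)}(y)|\le B(1+|y|)^{-\min(i,3)}$ for $2\le i\le r+q+3$.
\end{assumption}

Logistic and Student densities satisfy (b) for suitable $B$.

\begin{theorem}[Unknown noise law]\label{thm:nongauss}
In model \eqref{eq:Y} and \eqref{eq:voxel} there is an estimator
$\check\theta(x,x')$, not depending on $\ell$, with the following property. For
each $\delta>0$ there is $K=K(\delta,d,q,B)$ such that
\[
\Pr\{|\check\theta(x,x')-\theta(x,x')|>Kn^{-1/2}\}\le\delta
\]
for all $n\ge6$, all finite $p$, and every law that satisfies
Assumptions~\ref{a:prop}--\ref{a:nongauss}.
\end{theorem}

We return to Gaussian noise for the remaining results.

\begin{theorem}[Regional effects]\label{thm:region}
Assume the conditions of Theorem~\ref{thm:rate}, the additive exposure effect of
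Definition~\ref{def:region}, and a basis adapted to the atlas. Let
$\widehat\nie_A$ be as in Section~\ref{sec:algo}. For each $\delta>0$ there are
$K$ and $n_*$, depending only on $(\delta,\rho,d,q,B)$, such that
\[
\Pr(|\widehat\nie_A-\nie_A|>Kn^{-1/2})\le\delta
\]
for every $n\ge n_*$ and every union of regions $A$. Under each fixed law, the
vector $\{\sqrt n(\widehat\nie_A-\nie_A)\}_A$ has a centered normal limit.
\end{theorem}

Shapley values are fixed linear combinations of the $\nie_A$. The intervals of
Corollary~\ref{cor:ci} therefore apply to each entry of the regional map whose
limiting variance is positive.

\subsection{The Smoothness Threshold}

Let $\mathcal P_\rho$ consist of the laws in \eqref{eq:Y}--\eqref{eq:M} that satisfy
Assumptions~\ref{a:image}--\ref{a:out} with $p=\infty$, $q=0$, $\Sigma=\Id$ and
$\Pr(X=1)=1/2$. Define the minimax risk
\[
\mathcal R_n(\rho)=\inf_{\widehat\nie}\ \sup_{\mathcal P_\rho}\
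\E|\widehat\nie-\nie| .
\]

\begin{theorem}[Minimax rates]\label{thm:minimax}
There is $K=K(\rho,d,B)$ such that, for all large $n$,
\begin{align*}
K^{-1}n^{-1/2}&\le\mathcal R_n(\rho)\le Kn^{-1/2}&&\text{if }\rho>d/2,\\
K^{-1}n^{-2\rho/(2\rho+d)}&\le\mathcal R_n(\rho)\le
n^{-2\rho/(2\rho+d)}e^{K\sqrt{\log n}}&&\text{if }0<\rho\le d/2 .
\end{align*}
The lower bounds already hold in the linear Gaussian submodel $M=\alpha X+G$,
$Y=\ip\beta M+\gamma X+\epsilon$, with $\|\beta\|^2\le2$ and $|\gamma|\le1$.
\end{theorem}

Thus the nonparametric model has the same minimax exponent as a linear model whose
coefficient $\beta$ is only square integrable.

\section{Computation}\label{sec:comp}

\subsection{The Regression Step}\label{sec:reg}

The routine $\mathrm{Reg}(S,V,Z;\kappa)$ regresses a response $Z$ on $V$ among
individuals with $S=1$. It uses two folds, each of size $n_0$. A pass through one
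fold, with starting function $f_0$ and step size $\delta$, computes
\begin{equation}\label{eq:sgd}
f_i(v)=f_{i-1}(v)+\delta\,S_i\{Z_i-f_{i-1}(V_i)\}\,
\frac{\kappa(V_i,v)}{\kappa(v,v)},\qquad i=1,\dots,n_0,
\end{equation}
and returns $n_0^{-1}\sum_{i=0}^{n_0-1}f_i$. The first pass has $f_0=0$ and
$\delta=1/2$. The second pass uses the second fold, starts from the output of the
first, and has $\delta=1/(2\sqrt{n_0})$. Its output is the result. The large steps
remove the bias, and the small steps remove the extra variance that large steps
create. The result is linear in the responses.

\subsection{The Algorithm}\label{sec:algo}

Take $\Lambda=\sum_{j\ge1}j^{-2\rho/d}$ and $b=2^{q+5}B^2\sqrt\Lambda$ in
\eqref{eq:kernel}. Form five folds of size $n_0=\lfloor n/5\rfloor$, and let
$\PP_k$ denote the average over fold $k$.
\begin{enumerate}
\item On folds 1 and 2, compute $\hat f=\mathrm{Reg}(1\{X=x\},(M,C),Y;\kappa)$.
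\item On folds 3 and 4, compute
$\hat h=\mathrm{Reg}(1\{X=x'\},C,\hat f(M,C);\kappa_C)$.
\item Record $\PP_5\hat h(C)$.
\end{enumerate}
The estimator $\hat\theta(x,x')$ is the mean of the recorded values over the five
cyclic relabelings of the folds. It takes $O(n^2)$ kernel evaluations and no matrix
inversion.

For regional effects, use six equal folds without relabeling. Compute $\hat f$ as
in Step~1 with $x=1$. Let $N=\min(p,\lceil n^{d/(2\rho)}\rceil)$. On folds 3 and 4,
compute $\hat h_{xj}=\mathrm{Reg}(1\{X=x\},C,M_j;\kappa_C)$ for $x=0,1$ and
$j\le N$. Put $\hat\alpha_j=\PP_5(\hat h_{1j}-\hat h_{0j})$ for $j\le N$, and
$\hat\alpha_j=0$ otherwise. Finally set
\[
\hat\theta_A=\PP_6\hat f\{M+(\Pi_A-X\Id)\hat\alpha,\,C\},\qquad
\widehat\nie_A=\hat\theta_A-\hat\theta_\emptyset .
\]

\section{Conclusions}\label{sec:concl}

Under the assumptions above, a signal with more than $d/2$ spatial derivatives,
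combined with noise at the Wiener scale, permits root-$n$ inference on mediation
effects at any resolution and with no outcome model. With fewer than $d/2$
derivatives, this is impossible in the minimax sense.

Several limits remain. The constants grow very quickly with $B$ and as $\rho$
approaches $d/2$. We report no simulations, so the results establish what is
possible and make no claim about accuracy at current sample sizes. The normal
limits hold for each fixed law and are not uniform. The non-Gaussian part of the
signal must be bounded, and unmeasured confounding is excluded. At $\rho=d/2$,
Theorem~\ref{thm:minimax} gives the rate $n^{-1/2+o(1)}$ but does not decide whether
$n^{-1/2}$ is attainable. This boundary matters for soft-thresholded signals,
whose kinks typically restrict them to $\rho<3/2$. That range reaches the root-$n$
regime on cortical surfaces ($d=2$), but falls just short of it in volumes ($d=3$).

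\appendix
\section{Proof}

Constants $K$ may change from line to line. They depend only on the quantities
allowed in the statement being proved. We write $Pg$ for the expectation over a
fresh observation, with all fitted quantities held fixed. We use three standard
Gaussian facts \citep{janson1997}.
\begin{itemize}
\item[(G1)] (Cameron--Martin) For $a\in\ell_2$, the law of $G+a$ has density
$\exp\{\ip{\Sigma^{-1}a}{m}-\ip{\Sigma^{-1}a}{a}/2\}$ with respect to the law of
$G$.
\item[(G2)] (Wiener chaos) If $\E g(G)^2<\infty$, there are symmetric tensors $g_r$,
with Hilbert--Schmidt norms satisfying $\sum_{r\ge0}\|g_r\|^2=\E g(G)^2$, such that
$\E g(G+a)=\sum_r\ip{g_r}{(\Sigma^{-1/2}a)^{\otimes r}}/\sqrt{r!}$ for all
$a\in\ell_2$.
\item[(G3)] (Hermite basis and hypercontractivity) Let $\Sigma=\Id$. The normalized
Hermite products $H_\nu$, indexed by finitely supported multi-indices, form an
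orthonormal basis, and $\E H_\nu(G+a)=a^\nu/\sqrt{\nu!}$. For $k\ge2$,
$\|\sum_\nu g_\nu H_\nu\|_{L^k}^2\le\sum_\nu(k-1)^{|\nu|}g_\nu^2$.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:embed}}

Let $\mathsf Q$ be the product measure under which each $y_j$ is standard logistic
and each $c_l$ is uniform on $[0,1]$. For a finite set $J$, write
$\partial_J=\prod_{j\in J}\partial/\partial y_j$.

\begin{lemma}\label{lem:kernel}
(a) The kernel $\kappa$ is positive definite, $\cH$ is separable, and
$1\le\kappa(v,v)<\infty$. Let $g(y,c)$ depend on finitely many $y_j$, and let all
$\partial_J\partial^Ig$ be continuous and $O(e^{\max_j|y_j|/3})$. Then
$(t,c)\mapsto g(bt,c)$ belongs to $\cH$, with squared norm at most
\begin{equation}\label{eq:norm}
\int\sum_{J,I}\frac{(\partial_J\partial^Ig)^2}{|J|!\,\lambda_J}\,d\mathsf Q .
\end{equation}
The same holds for $\kappa_C$ with no $y$ variables, and $\kappa_C(c,c)\le(4/3)^q$.

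(b) Let $V=(T,C)$, where $\E e^{\ip zT}\le e^{B_3(1+\|z\|^2)}$ for all finitely
supported $z$. With $B_4=2e^{B_3(1+4b^2)/2}$, we have $T\in\mathbb T$ almost surely
and
\begin{equation}\label{eq:moment}
\{\E\kappa(V,V)^2\}^{1/2}\le(4/3)^q\int_0^\infty e^{-z}
\prod_j(1+B_4z\lambda_j)\,dz<\infty .
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $\Psi$ be the logistic or the uniform distribution function, and put
$\omega_x(z)=\{\Psi(z)-1(z\ge x)\}/\Psi'(z)$. Integrating
$g(x)-g(x')=\int_{x'}^xg'$ against $d\Psi(x')$ gives, in one variable,
\begin{equation}\label{eq:oned}
g(x)=\int g\,d\Psi+\int g'\omega_x\,d\Psi .
\end{equation}
In the logistic case $\Psi'=\Psi(1-\Psi)$ and $\Psi/(1-\Psi)=e^z$. Hence, for
$x\le y$,
\[
\int\omega_x\omega_y\,d\Psi=\int_{-\infty}^xe^z\,dz-(y-x)+\int_y^\infty e^{-z}\,dz
=\kappa_1(x,y).
\]
In the uniform case the same integral equals $\kappa_0(x,y)$, and
$\kappa_0(x,x)\le1/3$. Consider the feature map into
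$\bigoplus_{J,I}L^2(\mathsf Q)$ whose $(J,I)$ component at $(t,c)$ is
\[
(|J|!\,\lambda_J)^{1/2}\bigotimes_{j\in J}\omega_{bt_j}\otimes
\bigotimes_{l\in I}\omega_{c_l}.
\]
Since $\int_0^\infty z^re^{-z}dz=r!$, its kernel is \eqref{eq:kernel}. For any
summable $x_j\ge0$, dominated convergence gives
\begin{equation}\label{eq:littleo}
\sum_j\log(1+zx_j)=o(z)\qquad(z\to\infty).
\end{equation}
As $\kappa_1(x,x)=2\cosh x$, the features have finite norm on $\mathbb T$. The
component $J=I=\emptyset$ gives $\kappa(v,v)\ge1$. Now apply \eqref{eq:oned} in each
variable of $g$; the growth condition justifies Fubini's theorem. This writes
$g(bt,c)$ as the inner product of the feature vector with
$\{(|J|!\lambda_J)^{-1/2}\partial_J\partial^Ig\}_{J,I}$, which proves
\eqref{eq:norm}.

(b) The product $\prod_{j\in J}2\cosh(bT_j)$ is a sum of $2^{|J|}$ terms
$e^{\ip zT}$ with $\|z\|^2=b^2|J|$. Its $L^2$ norm is therefore at most
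$B_4^{|J|}$. Minkowski's inequality, applied to the sum over $J$ with weights
$|J|!\lambda_J$, gives \eqref{eq:moment}. The integral is finite by
\eqref{eq:littleo}. The terms with $|J|=1$ show that $T\in\mathbb T$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
First suppose that there are finitely many coordinates. We work in the variable
$y=bt$ and put $\delta_0=2^{-q-4}\Lambda^{-1/2}$, so that
$\|\partial^Ia_i/b\|_\lambda\le\delta_0$.

\emph{Step 1: an algebra of mixed derivatives.} Take the commutative real algebra
generated by symbols $e_j$ and $e'_l$ whose squares are zero. Its elements are
$x=\sum_{J,I}x_{J,I}e_Je'_I$, where $e_J=\prod_{j\in J}e_j$ and
$e'_I=\prod_{l\in I}e'_l$. For $0<\tau\le1$, define the norm
\[
|x|=\sum_I\tau^{|I|}\sum_{r\ge0}
\Big(\sum_{|J|=r}\frac{x_{J,I}^2}{r!\,\lambda_J}\Big)^{1/2}.
\]
We claim that $|xx'|\le|x||x'|$. By the triangle inequality, it suffices to treat
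$x$ and $x'$ that involve only the $e_j$ and are homogeneous of degrees $r$ and
$r'$. For $|J|=r+r'$, the coefficient $(xx')_J$ is a sum of $\binom{r+r'}{r}$
products. By the Cauchy--Schwarz inequality,
\[
\frac{(xx')_J^2}{(r+r')!\,\lambda_J}\le\sum_{J_1\subset J,\ |J_1|=r}
\frac{x_{J_1}^2}{r!\,\lambda_{J_1}}\cdot
\frac{(x'_{J\setminus J_1})^2}{r'!\,\lambda_{J\setminus J_1}} .
\]
Summing over $J$ proves the claim.

Fix a point $(y,c)$ and let $\jet g=\sum_{J,I}\partial_J\partial^Ig(y,c)\,e_Je'_I$.
The product and chain rules say that $\jet(g_1g_2)=\jet g_1\,\jet g_2$ and
$\jet e^g=e^g\exp(\jet g-g)$.

\emph{Step 2: mixing and inverting.} Take
$\tau^{-1}=4(1+2^qB_2+\|y\|_*)$. The exponent $g=\ip{a_i}{y}/b+a_i^\circ$ is affine
in $y$, so for every value of $U$,
\[
|\jet g-g|\le2^q\delta_0+\tau2^q(\delta_0\|y\|_*+B_2)
\le\tfrac1{16}+\tfrac14<\log\tfrac32 .
\]
Hence $|\jet e^g/e^g-1|\le1/2$. Now $\jet L_i/L_i$ is the average of
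$\jet e^g/e^g$ over $U$ with probability weights $e^g/L_i$. It follows that
$|\jet L_i/L_i-1|\le1/2$. The Neumann series gives $|(\jet L_1/L_1)^{-1}|\le2$.
Together with $|\jet\varpi|\le2^qB_2$, this yields
\[
|\jet w|\le3\cdot2^qB_2\,L_0/L_1\le K\exp(2\delta_0\|y\|_*).
\]

\emph{Step 3: integration.} Since $4\delta_0\le1/(4\sqrt\Lambda)$,
\[
\sum_{J,I}\frac{(\partial_J\partial^Iw)^2}{|J|!\,\lambda_J}
\le\tau^{-2q}|\jet w|^2\le K\cosh\frac{\|y\|_*}{2\sqrt\Lambda}.
\]
This verifies the growth condition of Lemma~\ref{lem:kernel}(a), because
$\|y\|_*\le\sqrt\Lambda\max_j|y_j|$. The map $z\mapsto\cosh(\sqrt z/2)$ is convex
and increasing, and $\sum_j\lambda_j/\Lambda\le1$. By Jensen's inequality, the
$\mathsf Q$-integral of the right side is at most
$K\int\cosh(y_1/2)\,d\mathsf Q<\infty$. So \eqref{eq:norm} gives $\|w\|_\cH\le K$.

With infinitely many coordinates, apply this bound to
$w(t_1,\dots,t_k,0,0,\dots;c)$. These functions converge to $w$ pointwise as
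$k\to\infty$, because $\|t\|_*<\infty$ on $\mathbb T$. A closed ball of an RKHS is
weakly compact, and hence closed under pointwise limits.
\end{proof}

\subsection{Proof of Theorems \ref{thm:rate} and \ref{thm:clt} and Corollary
\ref{cor:ci}}

The next lemma applies to both $\kappa$ and $\kappa_C$. Write
$\|Z\|_\kappa^2=P\{S\kappa(V,V)Z^2\}$, and $\|g\|_\kappa=\|g(V)\|_\kappa$ for a
function $g$.

\begin{lemma}\label{lem:reg}
Let $\|Z\|_\kappa<\infty$, $f(v)=\E(Z\mid S=1,V=v)$,
$\hat f=\mathrm{Reg}(S,V,Z;\kappa)$ and $w\in\cH$.

(a) With an absolute constant $K$,
\begin{gather*}
\E\|\hat f\|_\kappa^2\le K\|Z\|_\kappa^2,\qquad
\E\sup_v\hat f(v)^2\le Kn_0\|Z\|_\kappa^2,\\
\E[P\{Sw(\hat f-Z)\}]^2\le K\|w\|_\cH^2\|Z\|_\kappa^2/n_0 .
\end{gather*}

(b) Under a fixed law, $\E\|\hat f-f\|_\kappa^2\to0$ as $n_0\to\infty$, and
\[
P\{Sw(\hat f-Z)\}=\PP\{Sw(Z-f)\}+o_P(n_0^{-1/2}),
\]
where $\PP$ is the average over the second of the two folds.
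\end{lemma}

\begin{proof}
Put $\phi=S\kappa(V,\cdot)/\sqrt{\kappa(V,V)}$, so that $\|\phi\|_\cH\le1$, and put
$\tilde Z=S\sqrt{\kappa(V,V)}\,Z$. Let $e=\tilde Z-\E(\tilde Z\mid S,V)$. In either
pass, \eqref{eq:sgd} means that $f_i(v)=g_i(v)/\kappa(v,v)$, where $g_i\in\cH$ and
\[
g_i=g_{i-1}+\delta r_i\phi_i,\qquad r_i=\tilde Z_i-\ip{g_{i-1}}{\phi_i}_\cH .
\]
In particular $\sup|f_i|\le\|g_i\|_\cH$. In Steps 1 and 2 we condition on $g_0$.

\emph{Step 1: an energy bound.} Let $u_i=\ip{g_{i-1}-g_0}{\phi_i}_\cH$ and
$z_i=\tilde Z_i-e_i-\ip{g_0}{\phi_i}_\cH$, so that $r_i=z_i-u_i+e_i$. The term
$e_i$ has mean zero given the past and $(S_i,V_i)$. Since $\delta\le1$,
\begin{align*}
\E\|g_i-g_0\|_\cH^2-\E\|g_{i-1}-g_0\|_\cH^2
&\le\E\{2\delta u_i(z_i-u_i)+\delta^2(z_i-u_i)^2+\delta^2e_i^2\}\\
&\le\delta\,\E(z_i^2-u_i^2)+\delta^2\|Z\|_\kappa^2 .
\end{align*}
Here $\E z_i^2=\|f-f_0\|_\kappa^2$ and $\E u_i^2=\E\|f_{i-1}-f_0\|_\kappa^2$.
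Summing over $i$ and using the triangle inequality gives
\begin{align}
\max_{i\le n_0}\E\|g_i-g_0\|_\cH^2&\le n_0(\|f_0-f\|_\kappa^2+\|Z\|_\kappa^2),
\notag\\
\frac1{n_0}\sum_{i<n_0}\E\|f_i-f\|_\kappa^2&\le4\|f_0-f\|_\kappa^2
+2\delta\|Z\|_\kappa^2 .\label{eq:energy}
\end{align}
Applying these to the two passes in turn proves the first two bounds in (a). It
also shows that, unconditionally, $n_0^{-1}\sum_i\E r_i^2\le K\|Z\|_\kappa^2$ in
each pass.

\emph{Step 2: a martingale identity.} Define
\[
D(g)=P\{(\tilde Z-\ip g\phi_\cH)\phi\},\quad \Gamma=P(\phi\otimes\phi),\quad
Q=\Id-\delta\Gamma,\quad \bar Q=n_0^{-1}\sum_{i<n_0}Q^i .
\]
The $\xi_i=r_i\phi_i-D(g_{i-1})$ are martingale differences with
$\E\|\xi_i\|_\cH^2\le\E r_i^2$, and $D(g_i)=QD(g_{i-1})-(\Id-Q)\xi_i$. Solving this
recursion and averaging shows that the output $\bar g$ of a pass satisfies
\begin{equation}\label{eq:mart}
D(\bar g)=\bar QD(g_0)-\frac1{n_0}\sum_{i=1}^{n_0}(\Id-Q^{n_0-i})\xi_i .
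\end{equation}
We have $0\preceq Q\preceq\Id$ and
$\Gamma\bar Q^2\preceq\Gamma\bar Q\preceq\Id/(\delta n_0)$. In the first pass, for
any $g\in\cH$,
\[
\ip g{\bar QD(0)}_\cH^2=\{P(\tilde Z\ip{\bar Qg}\phi_\cH)\}^2
\le\|Z\|_\kappa^2\ip g{\Gamma\bar Q^2g}_\cH\le2\|Z\|_\kappa^2\|g\|_\cH^2/n_0 .
\]
So \eqref{eq:mart} gives $\E\|D(\bar g)\|_\cH^2\le K\|Z\|_\kappa^2/n_0$ after the
first pass. Using \eqref{eq:mart} again gives the same bound after the second. For
the final output, $\ip w{D(\bar g)}_\cH=P\{Sw(Z-\hat f)\}$. This completes (a).

\emph{Step 3: the first pass is consistent.} Let $\bar f$ be its output. The map
$Z\mapsto\bar f-f$ is linear, and it is bounded uniformly in $n_0$ by
\eqref{eq:energy}. It therefore suffices to prove $\E\|\bar f-f\|_\kappa^2\to0$ for
a dense set of responses.

By Lemma~\ref{lem:kernel}(a), $\cH$ contains the sine and cosine of every finite
linear combination of coordinates. Suppose that $Su(V)\in L^2$ is orthogonal to all
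$\ip g\phi_\cH$. Then the finite signed measure
$P\{Su(V)\kappa(V,V)^{-1/2};V\in\cdot\}$ has vanishing finite-dimensional Fourier
transforms, so $Su(V)=0$. We may thus assume that
$\tilde Z=\ip{g^*}\phi_\cH+e$ with $g^*\in\cH$. After truncating and recentering,
we may also assume that $e$ is bounded.

Let $\Omega_i=\E(g_i-g^*)^{\otimes2}$ and
$k_*=\max(\|g^*\|_\cH^2,\|e\|_\infty^2)$. Then $\Omega_0\preceq k_*\Id$, and by
induction
\begin{align*}
\Omega_i&=P\{(\Id-\delta\phi\otimes\phi)\Omega_{i-1}(\Id-\delta\phi\otimes\phi)\}
+\delta^2P(e^2\phi\otimes\phi)\\
&\preceq k_*(\Id-2\delta\Gamma+2\delta^2\Gamma)\preceq k_*\Id .
\end{align*}
Given the first $i$ observations, $g_{i+j}-g^*$ has mean $Q^j(g_i-g^*)$. Hence
\[
\E\ip{g_i-g^*}{\Gamma(g_{i+j}-g^*)}_\cH=\operatorname{tr}(\Gamma Q^j\Omega_i)
\le k_*\operatorname{tr}(\Gamma Q^j).
\]
It follows that
$\E\|\bar f-f\|_\kappa^2\le2k_*n_0^{-1}\sum_{j<n_0}\operatorname{tr}(\Gamma Q^j)$.
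This tends to zero by dominated convergence, since $\operatorname{tr}\Gamma\le1$.

\emph{Step 4: the second pass.} Now $\delta\to0$, so Step 3 and \eqref{eq:energy}
give $n_0^{-1}\sum_i\E\|f_i-f\|_\kappa^2\to0$. In particular $\hat f$ is consistent.
We may assume $w\perp\ker\Gamma$, because $\phi\perp\ker\Gamma$ almost surely. As
$\delta n_0\to\infty$, the spectral theorem gives
\[
\|\bar Qw\|_\cH^2\le n_0^{-1}\sum_{i<n_0}\|Q^iw\|_\cH^2\to0 .
\]
By Step 2, it follows that $\ip w{\bar QD(g_0)}_\cH=o_P(n_0^{-1/2})$. Write
$\xi_i=e_i\phi_i+\xi_i'$, where $\E\|\xi'_i\|_\cH^2\le\E\|f_{i-1}-f\|_\kappa^2$. The
variables $\ip{(\Id-Q^{n_0-i})w}{\xi_i}_\cH-\ip w{e_i\phi_i}_\cH$ are martingale
differences with second moments at most
\[
2\|Z\|_\kappa^2\|Q^{n_0-i}w\|_\cH^2+2\|w\|_\cH^2\,\E\|f_{i-1}-f\|_\kappa^2 .
\]
The average of these bounds tends to zero. Finally,
$\ip w{e_i\phi_i}_\cH=S_iw(V_i)\{Z_i-f(V_i)\}$, so \eqref{eq:mart} proves (b).
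\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By (G1), the law of $M(x)$ given $C=c$ has density
\[
L_x(m,c)=\E\exp\{\ip{a_x}m-\ip{a_x}{\mu_x}/2\},\qquad
\mu_x=\mu(x,c,U),\quad a_x=\Sigma^{-1}\mu_x,
\]
with respect to the law of $G$. Assumption~\ref{a:image} gives
$\|\partial^Ia_x\|_\lambda\le B^2$ and $|\partial^I\ip{a_x}{\mu_x}|\le2^qB^3$. By
Proposition~\ref{prop:embed}, $w=L_{x'}/(\pi_xL_x)$ satisfies $\|w\|_\cH\le K$. Also
$\E e^{\ip zM}\le e^{B(1+\|z\|^2)}$, so Lemma~\ref{lem:kernel}(b) with $V=(M,C)$
gives $P\kappa(V,V)^2\le K$. Neither bound depends on $p$. By
Lemma~\ref{lem:kernel}(a), $1/\pi_{x'}$ has norm at most $2^{q/2}B$ in the RKHS of
$\kappa_C$.

Let $S=1\{X=x\}$ and $S'=1\{X=x'\}$. The definition of $w$ gives
$P(S'g/\pi_{x'})=P(Swg)$ for functions $g$ of $V$, and $\theta(x,x')=P(SwY)$.
Therefore
\begin{equation}\label{eq:decomp}
\PP_5\hat h-\theta(x,x')=P\{Sw(\hat f-Y)\}+P\{S'\pi_{x'}^{-1}(\hat h-\hat f)\}
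+(\PP_5-P)\hat h .
\end{equation}
Since $w(v)\le\|w\|_\cH\kappa(v,v)$, we have
\begin{equation}\label{eq:transfer}
P\{S'\kappa_C(C,C)g^2\}\le(4/3)^qP(Swg^2)\le(4/3)^q\|w\|_\cH\|g\|_\kappa^2 .
\end{equation}
Apply Lemma~\ref{lem:reg}(a) to the first term of \eqref{eq:decomp}. Apply it to
the second term conditionally on $\hat f$, using \eqref{eq:transfer}. The third term
has conditional variance at most $BP\{S'\kappa_C(C,C)\hat h^2\}/n_0$, which is
bounded in expectation in the same way. As
$\|Y\|_\kappa^2\le B^2\{P\kappa(V,V)^2\}^{1/2}$, we obtain
\begin{equation}\label{eq:explicit}
\E\{\PP_5\hat h-\theta(x,x')\}^2\le
K(q,B)\,(1+\|w\|_\cH^2)\,\{P\kappa(V,V)^2\}^{1/2}/n .
\end{equation}
Averaging over the five relabelings preserves this bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt} and Corollary \ref{cor:ci}]
By Lemma~\ref{lem:reg}(b), the first term of \eqref{eq:decomp} is
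$\PP_2\{Sw(Y-f)\}+o_P(n^{-1/2})$. The other two terms are linear in the response
$\hat f=f+(\hat f-f)$ of the second regression. By Lemma~\ref{lem:reg}(a) and
\eqref{eq:transfer}, the part due to $\hat f-f$ has mean square at most
$K\E\|\hat f-f\|_\kappa^2/n=o(1/n)$. By Lemma~\ref{lem:reg}(b), the part due to $f$
is
\[
\PP_4\{S'\pi_{x'}^{-1}(f-h)\}+(\PP_5-P)h+o_P(n^{-1/2}).
\]
The three summands of $\varphi$ are square integrable, by \eqref{eq:transfer} and
the bound $w(v)^2\le\|w\|_\cH^2\kappa(v,v)$. Under the five relabelings each fold
plays each role once, and the at most four unused observations are negligible. This
proves the theorem. The $k$ batch estimates are independent and have the same
centered normal limit after centering and scaling. The corollary follows from the
continuous mapping theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nongauss}}

We write the model as a mixture of exponential families and then apply
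Proposition~\ref{prop:embed}.

\emph{Step 1: expanding the likelihood.} Let $z(y)$ be the distribution function
with density proportional to $(1+y^2)^{-3/4}$. Given $(x,c,u)$, the log likelihood
ratio of an image $m$ with respect to pure noise is
$p^{-1/2}\sum_kA\{s_k,z(m_k)\}$, where
\[
A\{s,z(y)\}=-\mu(s)\int_0^1\ell'\{y-tp^{-1/2}\mu(s)\}\,dt .
\]
The operator $\partial_z$ is a constant multiple of $(1+y^2)^{3/4}\partial_y$, and
$\partial_z^2$ is a constant multiple of
$(1+y^2)^{3/2}\partial_y^2+\frac32y(1+y^2)^{1/2}\partial_y$. By
Assumption~\ref{a:nongauss}, each $\partial_s^\iota\partial^IA$ with $|\iota|\le r$
is therefore bounded by $K$, together with its first two derivatives in
$z\in(0,1)$. Two integrations by parts show that its $l$th cosine coefficient is at
most $Kl^{-2}$ in absolute value. Thus
\[
A\{s,z(y)\}=\sum_{l\ge1}A_l(s)\chi_l(y),\qquad
\chi_l(y)=l^{-3/4}\cos\{\pi(l-1)z(y)\},
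\]
where $\sum_l\chi_l(y)^2\le3$ and $\|\partial^IA_l\|_{H^r}\le Kl^{-5/4}$ in the
Sobolev space $H^r([0,1]^d)$.

\emph{Step 2: the weights.} As $r>d/2$, evaluation at $s$ is represented by some
$k_s\in H^r$, and the set $\{k_s:s\in[0,1]^d\}$ is compact. The surjective map
$g\mapsto p^{-1/2}\{g(s_k)\}_k$ from $H^r$ to $\R^p$ has singular values
$\sigma_1\ge\dots\ge\sigma_p>0$ and left singular vectors $\psi_j\in\R^p$. Let
$\Pi_i$ project onto the first $i$ vectors of a fixed orthonormal basis of $H^r$.
Then
\[
\sum_{j>i}\sigma_j^2\le p^{-1}\sum_k\|(\Id-\Pi_i)k_{s_k}\|_{H^r}^2
\le\sup_s\|(\Id-\Pi_i)k_s\|_{H^r}^2 .
\]
The right side is finite for $i=0$, tends to zero as $i\to\infty$, and does not
depend on the voxels. Put $\lambda_{jl}=\sigma_j^2l^{-5/4}$. The sum of these
weights is bounded and their tails vanish, uniformly over the voxel configuration.
So \eqref{eq:littleo} holds uniformly, and the integral in \eqref{eq:moment} is
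uniformly bounded for each $B_4$. The coefficients
$a_{jl}=p^{-1/2}\sum_k\psi_j(k)A_l(s_k)$ satisfy
\[
\|\partial^Ia\|_\lambda^2\le\sum_ll^{5/4}\|\partial^IA_l\|_{H^r}^2\le K .
\]

\emph{Step 3: the sufficient statistic.} Let
$\bar T_{jl}(m)=\sum_k\psi_j(k)\{\chi_l(m_k)-\E\chi_l(\varepsilon_1)\}$. The log
likelihood ratio equals $\ip a{\bar T(m)}+\bar a$, where
\[
\bar a=\sum_k\bar\ell\{p^{-1/2}\mu(s_k)\},\qquad
\bar\ell(t)=\E\{\ell(\varepsilon_1-t)-\ell(\varepsilon_1)\}.
\]
We have $\bar\ell(0)=\bar\ell'(0)=0$, and the derivatives of $\bar\ell$ of orders
$2$ to $q+2$ are bounded. Each summand of $\partial^I\bar a$ is therefore $O(1/p)$,
and $|\partial^I\bar a|\le K$. Under pure noise, Hoeffding's lemma and the
orthonormality of the $\psi_j$ give $\E e^{\ip z{\bar T}}\le e^{3\|z\|^2/2}$ for all
$z\in\ell_2$. Multiplying by the likelihood ratio shows that, under the actual law,
\begin{equation}\label{eq:subg}
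\E e^{\ip z{\bar T(M)}}\le e^{K(1+\|z\|^2)} .
\end{equation}

\emph{Step 4: the estimator.} The centering in $\bar T$ is unknown. Set aside one
individual, with image $M^\circ$, and let $T(m)=\bar T(m)-\bar T(M^\circ)$. This
statistic does not involve $\ell$. Define $\check\theta$ by running the algorithm of
Section~\ref{sec:algo} on the other individuals, with $T(M)$ in place of $M$ and
with weights $\lambda_{jl}$. Choose $b$ as in Proposition~\ref{prop:embed}, using
the constants of Step~2.

Given $M^\circ$, the log likelihood ratio is $\ip a{T(m)}+a^\circ$, where
$a^\circ=\bar a+\ip a{\bar T(M^\circ)}$. Proposition~\ref{prop:embed} thus applies
with $B_2=K\{1+\|\bar T(M^\circ)\|_*\}$. By \eqref{eq:subg},
$\E\|\bar T(M^\circ)\|_*^2\le K$, so $\|w\|_\cH$ is uniformly bounded in
probability. Unconditionally, $T(M)$ also satisfies \eqref{eq:subg}, so
Lemma~\ref{lem:kernel}(b) gives $\E\{P\kappa(V,V)^2\}\le K$. The derivation of
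\eqref{eq:explicit} used no other property of the image law, so it holds given
$M^\circ$. Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:region}}

Let $W=M(0)+\Pi_A\alpha$, $\Delta=\hat\alpha-\alpha$ and
$\Delta_X=(\Pi_A-X\Id)\Delta$. Then $\|\Delta_X\|\le\|\Delta\|$ and
$\hat\theta_A=\PP_6\hat f(W+\Delta_X,C)$. The signal of $W$ is
$\Pi_A\mu(1,C,U)+(\Id-\Pi_A)\mu(0,C,U)$. It satisfies Assumption~\ref{a:image}(a)
with $2B$ in place of $B$. By Proposition~\ref{prop:embed}, there is $w_A$ with
$\|w_A\|_\cH\le K$ such that
\begin{equation}\label{eq:wA}
Pg(W,C)=P\{Xw_Ag(M,C)\},\qquad Pg(W,C)^2\le K\|g\|_\kappa^2 .
\end{equation}
Write $\hat\theta_A-\theta_A=E_1+E_2+E_3$, where
\begin{gather*}
E_1=P\{Xw_A(\hat f-Y)\},\qquad E_2=P\{\hat f(W+\Delta_X,C)-\hat f(W,C)\},\\
E_3=(\PP_6-P)\hat f(W+\Delta_X,C).
\end{gather*}
Lemma~\ref{lem:reg} gives $\E E_1^2\le K/n$. Under a fixed law it also gives
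$E_1=\PP_2\{Xw_A(Y-f)\}+o_P(n^{-1/2})$.

\emph{The error $\Delta$.} If $z$ is supported on the first $N$ coordinates, then by
linearity $\ip z{\hat\alpha}$ is the same estimator computed with response
$\ip zM$. This response has second moment at most $K\|z\|^2$. Beyond coordinate $N$,
$\alpha$ has norm at most $2Bn^{-1/2}$. Lemma~\ref{lem:reg}(a) with the weights
$1/\pi_x$ therefore gives
\begin{equation}\label{eq:Delta}
\E\ip z\Delta^2\le K\|z\|^2/n\quad(z\in\ell_2),\qquad \E\|\Delta\|^2\le KN/n .
\end{equation}
For a fixed law and a finitely supported $z$, Lemma~\ref{lem:reg}(b) gives
\begin{equation}\label{eq:Deltalin}
\ip z\Delta=\PP_4\Big[\frac{2X-1}{\pi_X(C)}\ip z{M-\E(M\mid X,C)}\Big]
+o_P(n^{-1/2}).
\end{equation}
Fold 5 makes no first-order contribution, because the two regression functions
differ by a constant. By \eqref{eq:Delta}, the expansion extends to all
$z\in\ell_2$. Since $\rho>d/2$, the event
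$\mathcal A_n=\{B\|\Delta\|^2\le1/(16\log n)\}$ has probability tending to one,
uniformly over the model.

\emph{The term $E_2$.} Note that $\hat f$ and $\Delta$ are independent. Fix $\hat f$
and the values $(X,C,U)$ of the fresh individual. Apply (G2) to
$g(G)=\hat f(W,C)$, and let $a=\Sigma^{-1/2}\Delta_X$. For $r\ge1$,
$|\ip{g_r}{a^{\otimes r}}|\le\|g_r(a,\cdot)\|\,\|a\|^{r-1}$, and \eqref{eq:Delta}
gives $\E\|g_r(a,\cdot)\|^2\le K\|g_r\|^2/n$. Hence
\[
\E\{\ip{g_r}{a^{\otimes r}}^21_{\mathcal A_n}\}\le
K\|g_r\|^2n^{-1}(16\log n)^{1-r}.
\]
Sum over $r$ by Minkowski's inequality, average over $(X,C,U)$, and use
\eqref{eq:wA}. This gives
\[
E_2=\ip{z(\hat f)}\Delta+E_2',\qquad
\E\{(E_2')^21_{\mathcal A_n}\}\le K/(n\log n).
\]
Here $z(\cdot)$ is the linear map that comes from the term $r=1$, and
$\|z(g)\|\le K\|g\|_\kappa$. Thus $\E(E_2^21_{\mathcal A_n})\le K/n$. Under a fixed
law, consistency of $\hat f$ gives $E_2=\ip{z(f)}\Delta+o_P(n^{-1/2})$.

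\emph{The term $E_3$.} Under the law of $G+\Delta_X$, the log density in (G1) is
$N(\varsigma^2/2,\varsigma^2)$, where $\varsigma^2\le1/(16\log n)$ on
$\mathcal A_n$. It exceeds 1 with probability at most
$\exp\{-1/(8\varsigma^2)\}\le n^{-2}$. So for bounded $g$, on $\mathcal A_n$,
\begin{equation}\label{eq:shift}
Pg(W+\Delta_X,C)^2\le3Pg(W,C)^2+n^{-2}\sup g^2 .
\end{equation}
Together with Lemma~\ref{lem:reg}(a), this gives
$\E(E_3^21_{\mathcal A_n})\le K/n$. The uniform bound in the theorem now follows
from Markov's inequality.

Under a fixed law, approximate $f$ in $L^2$ of the law of $(W,C)$ by a bounded
Lipschitz function $f^*$ of finitely many coordinates. Applying \eqref{eq:shift} to
$\hat f-f^*$, and then improving the approximation, shows that
$P\{\hat f(W+\Delta_X,C)-f(W,C)\}^2\to0$ in probability. Hence
$E_3=(\PP_6-P)f(W,C)+o_P(n^{-1/2})$. In view of \eqref{eq:Deltalin}, each
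$\hat\theta_A-\theta_A$ is, up to $o_P(n^{-1/2})$, a sum of centered averages with
finite variance over folds 2, 4 and 6. The multivariate central limit theorem
finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

Let $\rho>d/2$. The upper bound follows from Theorem~\ref{thm:rate}. For the lower
bound, take the linear model with $\beta=\psi_1$, $\gamma=0$, $\epsilon\sim N(0,1)$
and $\alpha=\pm\psi_1/(4\sqrt n)$. The two samples have Kullback--Leibler divergence
$1/16$, and the two values of the NIE differ by $1/(2\sqrt n)$. Le Cam's two-point
argument applies. From now on $\rho\le d/2$ and $r_n=n^{-2\rho/(2\rho+d)}$.

\paragraph{Lower bound.}
Let $N=\lceil n^{2d/(2\rho+d)}\rceil$ and $t=\sqrt N/(4n)$. Then $t\ge r_n/4$,
$t\to0$ and $tN^{\rho/d}\le1/2$. In the linear model with $\epsilon\sim N(0,1)$,
consider the two priors
\[
\beta\sim N(0,\Id_N/N),\qquad \alpha=\pm t\beta,\qquad
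\gamma\sim\mathrm{Unif}[-1,1],
\]
where $\beta$ is supported on the first $N$ coordinates and is independent of
$\gamma$. With probability tending to one, $1/2\le\|\beta\|^2\le2$. On this event
$\|\alpha\|_\lambda\le1$ and $\E Y^4\le4^4$, so the law lies in $\mathcal P_\rho$.
Moreover $\pm\nie\ge t/2$. It suffices to show that the two marginal laws of the
data are within total variation $1/4+o(1)$.

Condition on the exposures. We may assume that the number $n_1$ of exposed
individuals is at least $n/4$. Coordinates beyond $N$ are independent noise and can
be discarded. An orthogonal transformation of the exposed rows turns the data into
$n-1$ independent pairs $(G_i,\ip\beta{G_i}+\epsilon_i)$ and the two means
\[
\bar M=\alpha+\bar G,\qquad \bar Y=\gamma+\ip\beta{\bar M}+\bar\epsilon .
\]
Here $\bar G\sim N(0,\Id_N/n_1)$ and $\bar\epsilon$ are independent of the pairs.
Since $\gamma$ is uniform, deleting $\ip\beta{\bar M}$ from $\bar Y$ changes each
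marginal law by at most $\E|\ip\beta{\bar M}|\le t+n_1^{-1/2}\to0$ in total
variation. After this change, $\bar Y$ carries no information.

The pairs have the same law under both priors. Given the pairs, $\beta$ is
$N(\hat\beta,\Omega)$, where
\[
\Omega=\Big(N\Id+\sum_iG_iG_i^\top\Big)^{-1}\succeq
N^{-1}\Id-N^{-2}\sum_iG_iG_i^\top .
\]
Thus $\E\|\hat\beta\|^2=1-\E\operatorname{tr}\Omega\le n/N$. Given the pairs,
$\bar M\sim N(\pm t\hat\beta,\,t^2\Omega+\Id/n_1)$. The Kullback--Leibler divergence
is therefore at most $2n_1t^2\E\|\hat\beta\|^2\le2n^2t^2/N=1/8$. Pinsker's
inequality bounds the total variation by $1/4$.

\paragraph{Upper bound.}
The sample mean of $2XY$ estimates $\theta(1,1)$ at rate $n^{-1/2}\le r_n$, so only
$\theta=\theta(1,0)$ needs attention. Integrals and norms $\|\cdot\|_k$ now refer to
the law of $G$, and $\lesssim$ hides a factor $e^{K\sqrt{\log n}}$. Let $L_x$ be the
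density of $M(x)$ and $f(m)=\E(Y\mid X=1,M=m)$. Then $\theta=\int fL_0$ and
$\int f^4L_1\le2B^4$. By (G1) and Jensen's inequality,
\begin{equation}\label{eq:Lmom}
\int L_x^k\le e^{k(k-1)B^2/2}\qquad(k\ge1\text{ or }k\le0).
\end{equation}
The Cauchy--Schwarz inequality then gives $\|f\|_2+\|fL_1\|_2\le K$. We use three
equal folds.

\emph{Step 1: density estimates.} For $3\le N\le n^2$, let
$\mathcal I_N=\{\nu:\prod_j(42j)^{\nu_j}\le N\}$. Let $\Pi_N$ be the orthogonal
projection onto the span of $\{H_\nu:\nu\in\mathcal I_N\}$. With
$\delta=(\log N)^{-1/2}$,
\[
\sum_{\nu\in\mathcal I_N}21^{|\nu|}\le
N^{1+\delta}\prod_j\{1-21(42j)^{-1-\delta}\}^{-1}
\le N^{1+\delta}e^{1+1/\delta}\lesssim N .
\]
The Hermite coefficients of $L_x$ are $\E\mu_x^\nu/\sqrt{\nu!}$. By (G3) and
Jensen's inequality,
\[
\|L_x-\Pi_NL_x\|_8^2\le N^{-2\rho/d}\,
\E\prod_j\exp\{7(42j)^{2\rho/d}\mu_{x,j}^2\}\le KN^{-2\rho/d}.
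\]
Estimate each coefficient in $\mathcal I_N$ by the average of
$2\cdot1\{X=x\}H_\nu(M)$ over one fold, and call the resulting series
$\hat L_{x,N}$. Each estimate is unbiased, with variance at most
$K\|L_x\|_2\|H_\nu\|_4^2/n\le K3^{|\nu|}/n$. By (G3) again,
\begin{equation}\label{eq:dens}
\E\|\hat L_{x,N}-L_x\|_8^2\lesssim N/n+N^{-2\rho/d}.
\end{equation}

\emph{Step 2: the estimator.} Let $N_0=n^{d/(2\rho+d)}$ and $N=N_0^2$, so that
$N_0/n=N_0^{-2\rho/d}=r_n$. Put $\tau_n=\exp(10B\sqrt{\log n})$. Let $\mathcal B$ be
the set where $L_0$ or $L_1$ lies outside $[1/\tau_n,\tau_n]$. By \eqref{eq:Lmom}
and Markov's inequality, $\mathcal B$ has measure at most $4n^{-25}$ for large $n$.
Hence
\[
\|(1+L_x)1_{\mathcal B}\|_8\le K/n,\qquad \|L_x1_{\mathcal B}\|_2\le K/n^2 .
\]
Let $\tilde L_x$ be $\hat L_{x,N_0}$ from fold 1, clipped to $[1/\tau_n,\tau_n]$.
Since $|\tilde L_x-L_x|\le|\hat L_{x,N_0}-L_x|+(1+L_x)1_{\mathcal B}$, we have
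$\E\|\tilde L_x-L_x\|_8^2\lesssim r_n$. Let $\hat L_x=\hat L_{x,N}$ be computed from
fold 2, and define
\[
\tilde w=\tilde L_0/\tilde L_1,\qquad
\hat w=\tilde w+(\hat L_0-\tilde w\hat L_1)/\tilde L_1,\qquad
\hat\theta=\PP_3\{2XY\hat w(M)\}.
\]

\emph{Step 3: the error.} By H\"older's inequality and \eqref{eq:Lmom}, the variance
of $\hat\theta$ given folds 1 and 2 is at most $K\|\hat w\|_8^2/n$. By
\eqref{eq:dens}, its expectation is $\lesssim1/n+N/n^2\le2r_n^2$. Put
$g_0=fL_1/\tilde L_1$ and $g_1=-\tilde wg_0$, so that $\|g_x\|_2\le K\tau_n^3$. The
conditional bias is
\[
\int f(\hat wL_1-L_0)=
\int f\,\frac{(\tilde wL_1-L_0)(\tilde L_1-L_1)}{\tilde L_1}
+\sum_{x=0,1}\int g_x(\hat L_x-L_x).
\]
Since $\tilde wL_1-L_0=(\tilde L_0-L_0)-\tilde w(\tilde L_1-L_1)$, the first
integral is at most $K\tau_n^3\sum_x\|\tilde L_x-L_x\|_4^2$ in absolute value. This
has expectation $\lesssim r_n$.

Given fold 1, the mean of $\int g_x(\hat L_x-L_x)$ is at most
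$K\|g_x\|_2N^{-\rho/d}\lesssim r_n$ in absolute value. Its variance is at most
\[
\frac Kn\int(\Pi_Ng_x)^2L_x\le
\frac Kn\big(\tau_n\|g_x\|_2^2+\|\Pi_Ng_x\|_4^2\,\|L_x1_{\mathcal B}\|_2\big).
\]
On $\mathcal I_N$ we have $3^{|\nu|}\le N\le n^2$, so (G3) gives
$\|\Pi_Ng_x\|_4^2\le n^2\|g_x\|_2^2$. The variance is therefore
$\lesssim1/n\le r_n^2$. Altogether, $\E|\hat\theta-\theta|\lesssim r_n$. \qed

\end{document}
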